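# Quantum Pliable Rejection Sampling: The Exact Price of an Imperfect Proposal

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling turns a proposal into i.i.d. samples from a target density, but it needs bounded importance weights $w$. Importance sampling only needs weights of finite variance. We show that this gap is unavoidable for classical algorithms and disappears for quantum ones. When only the law of $w$ is known, the optimal asymptotic number of evaluations per sample is $\operatorname{ess\,sup}w-\operatorname{ess\,inf}w$ classically. With quantum evaluations it is exactly
$$\kappa=\tfrac12\min_{b\in\mathbb R}\left(\|\sqrt w-b\|_2^2+\|\sqrt w-b\|_4^2\right).$$
This constant is finite if and only if $w$ has finite variance, and it never exceeds the standard deviation of $w$. We approach it arbitrarily closely with *quantum pliable rejection sampling* (QPRS), which needs no envelope, no smoothness and no normalizing constant. With a kernel estimate as the proposal, we obtain any fixed number of samples per evaluation from every square-integrable density on the cube.

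## 1 Introduction

Many Monte Carlo computations call for a large number of independent draws from a density $f$ that can only be evaluated pointwise, at a high cost. One usually has a *proposal* $g$ that is easy to sample and resembles $f$. Its quality is described by the importance weights $w=f/g$. Rejection sampling corrects the proposal at a cost of $\sup w$ evaluations per sample, so a tiny region where $g$ is too small can ruin it.

Adaptive methods lower this cost by improving $g$. Gilks and Wild (1992) do so for log-concave targets. Pliable rejection sampling (PRS; Erraqabi et al., 2016) builds $g$ from a kernel estimate and accepts almost all its proposals when $f$ is Hölder smooth. Achddou et al. (2019) found the optimal rejection rate of such schemes up to logarithms, for smoothness at most one. Earlier, Devroye (1989) obtained $T$ samples from $o(T)$ evaluations for Lipschitz and monotone densities.

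All these methods control the error of the proposal at every point. Erraqabi et al. single this out as the basic difference from importance sampling: one method needs a proposal that is accurate in $L_\infty$, the other only in $L_2$. Their remark concerns two particular methods. We ask whether $L_\infty$ accuracy is the true price of independent samples, for *any* algorithm.

The quantum samplers we know of suggest that it is. Quantum rejection sampling (Grover, 2000; Ozols et al., 2013) spends order $\sqrt{\sup w}$ evaluations on a sample, and truncates the weights when an error is allowed. The version of Cornelissen et al. (2026) also starts from bounded acceptance probabilities. The quantum–classical separation of Olivucci et al. (2026) is expressed through $\sup f/\inf f$. For many samples, Hamoudi (2022) proved that $T$ draws from an arbitrary distribution on $M\ge T$ points cost $\Theta(\sqrt{TM})$ evaluations. That bound does not depend on the quality of a proposal, and it is void on a continuous domain.

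In this paper we determine the price in both models. The table gives the optimal number of evaluations for $T$ samples.

| What is known about $f$ | Classical | Quantum |
|---|---|---|
| The law of $w$ (Theorem 3) | $\sim(\operatorname{ess\,sup}w-\operatorname{ess\,inf}w)\,T$ | $\sim\kappa T$ |
| $\operatorname{Var}w\le\sigma^2$ (Theorem 4) | $\Theta(\sigma^2T^2)$ | $\Theta(\sigma T)$ |
| Only $f\in L_2([0,1]^d)$ (Theorem 5) | no linear budget suffices | $\varepsilon T$ for any $\varepsilon>0$ |
| Bounded below and $s$-Hölder (Theorem 5) | $\Omega(T^{1-s/d})$ if $s<d/2$ | $\Theta(T^{d/(2s+d)})$ |

The first line is our main result. It is exact including the constant, it holds for every fixed total variation error below one, and it does not depend on the dimension. In this setting, a classical sampler has a finite cost per sample exactly when the weights are bounded. A quantum sampler has one exactly when they have finite variance.

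The algorithm rests on one geometric identity (Lemma 1), which exhibits a *transducer* in the sense of Belovs, Jeffery and Yolcu (2024). We use their sequential composition and the catalyst argument of Belovs and Yolcu (2023). That argument loses a factor depending on the error, and we remove the loss with a law of large numbers for the running time. Our rotation is related to the arctangent phase that Kothari and O'Donnell (2023) use to estimate a mean under a variance bound. The matching lower bound is a multiplicative adversary argument in the style of Špalek (2008).

## 2 Setting

Let $f\ge0$ be a function on a Borel set $\mathcal X\subseteq\mathbb R^d$ with $0<Z=\int f<\infty$. Let $P_f$ be the law with density $f/Z$. A *$(T,\delta)$-sampler* for a class of targets outputs points $Y_1,\dots,Y_T$ whose joint law is within total variation distance $\delta$ of $P_f^{\otimes T}$, for every $f$ in the class. Equivalently, its whole output coincides with a true i.i.d. sample with probability at least $1-\delta$.

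> What is the smallest budget of requests to $f$ that admits a $(T,\delta)$-sampler, and how does it depend on the quality of the proposal?

We denote this budget by $n_C(T,\delta)$ for classical randomized algorithms and by $n_Q(T,\delta)$ for quantum algorithms. The budget bounds the number of requests in every run. Output points need not be points where $f$ was evaluated.

### 2.1 Assumption on the target density

Let $g>0$ be a known probability density on $\mathcal X$, and put $w=f/(Zg)$. Let $\pi$ be the law of $w(X)$ for $X\sim g$; it has mean one. Norms of functions of $w$ are taken under $\pi$. Define
$$\Delta(\pi)=\operatorname{ess\,sup}w-\operatorname{ess\,inf}w,\qquad \kappa(\pi)=\tfrac12\min_{b\in\mathbb R}\left(\|\sqrt w-b\|_2^2+\|\sqrt w-b\|_4^2\right).\tag{1}$$

**Assumption 1.** The variance $\sigma^2=\|w-1\|_2^2$ is finite.

This is exactly the condition for $\kappa$ to be finite, because
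$$\tfrac18\big(\|w\|_2^{1/2}-1\big)^2\le\kappa(\pi)\le\sigma.\tag{2}$$
For the upper bound, take $b=1$ and use $(\sqrt w-1)^2\le|w-1|$. For the lower bound, use $2\|\sqrt w-b\|_4\ge\|\sqrt w-\mathbb E\sqrt w\|_4\ge\|\sqrt w\|_4-1$.

### 2.2 Assumption on the requests

A classical request returns $f(x)$ at a chosen point $x$.

A quantum algorithm evolves a unit vector in a space $L_2(\nu;W)\oplus W_0$. It chooses the $\sigma$-finite measure $\nu$ on $\mathcal X$ and the Hilbert spaces $W$ and $W_0$. It alternates requests with unitaries that do not depend on $f$, and ends with a measurement. A *quantum request* is the identity on $W_0$ and acts on $L_2(\nu;W)$ by
$$\psi(x)\mapsto U(x,f(x))\,\psi(x),$$
where $U(x,y)$ is any measurable family of unitaries of $W$. Coin flips, intermediate measurements and ordinary evaluations are absorbed into this model in the usual way. We ignore rounding.

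Such a request amounts to computing $f(x)$, using it and erasing it. It can be simulated by two calls to the usual oracle that adds $f(x)$ to a register, and one such call is itself a request. For that oracle, our lower bounds hold unchanged and our upper bounds double.

## 3 Algorithm and results

We begin with a routine that corrects a guess of $\sqrt f$. We then use it to define QPRS, and prove that its rate is optimal.

### 3.1 Correcting a guess without an envelope

Let $\varphi,\gamma\in L_2(\mathcal X)$ be known real functions with $\gamma>0$. The function $\varphi$ is a guess of $\sqrt f$. The function $\gamma$ sets the scale of the error, but does not have to bound it. Put
$$\rho=\sqrt f-\varphi,\qquad u=\frac12\Big(\gamma+\frac{\rho^2}{\gamma}\Big),\qquad \lambda=\frac{1+Z}2,\qquad \theta=\frac{\|u\|_2^2}{\lambda^2},\qquad p=\frac Z{\lambda^2},$$
and assume $\theta<\infty$.

Let $\mathcal H=\mathbb C\oplus L_2(\mathcal X)$ and $\mathcal L=L_2(\mathcal X;\mathbb C^2)$. Write vectors of $\mathcal H\oplus\mathcal L$ as $(\alpha,h_0;h_1,h_2)$. The unitary $S$ consists of three operations.

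1. At each $x$, apply to $(h_1(x),h_2(x))$ the plane rotation that maps $(u(x),0)$ to $(u(x)-\gamma(x),\rho(x))$. It exists because $(u-\gamma)^2+\rho^2=u^2$. This is one request.
2. Exchange $h_0$ and $h_2$.
3. Reflect in the hyperplane orthogonal to the known vector $v=(-1,\varphi;\gamma,0)$.

**Lemma 1.** *Let $\xi=(1,0)$ and $\tau=(\lambda-1,\sqrt f)/\lambda$ in $\mathcal H$, and let $z=(u,0)/\lambda$ in $\mathcal L$. Then $\|\tau\|=1$, $\|z\|^2=\theta$, and*
$$S(\xi\oplus z)=\tau\oplus z.$$

*Proof.* The first two operations map $(\lambda,0;u,0)$ to $(\lambda,\rho;u-\gamma,0)$. Adding $v$ gives $(\lambda-1,\sqrt f;u,0)$. This vector has the same norm, since $(\lambda-1)^2+Z=\lambda^2$. Two real vectors of equal norm that differ by $v$ are exchanged by the reflection. ∎

Measuring $\tau$ gives a point of law $P_f$ with probability $p$, and a rejection otherwise. If $Z=1$, nothing is rejected. The vector $z$ is a *catalyst*: it appears only in the analysis and is never prepared.

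**Many registers.** Let
$$\mathbf H=\mathcal H^{\otimes m},\qquad \mathbf L=\bigoplus_{j=1}^m\mathbf L_j,\qquad \mathbf L_j=\mathcal H^{\otimes(j-1)}\otimes\mathcal L\otimes\mathcal H^{\otimes(m-j)}.$$
Let $S_j$ apply $S$ to the $j$-th factor of $\mathbf H\oplus\mathbf L_j$ and fix the other summands. Put $\mathbf S=S_m\cdots S_1$. The rotation in $S_j$ acts only on $\mathbf L_j$, so all $m$ rotations can be done together at the start. Hence **$\mathbf S$ costs a single request**. Applying Lemma 1 for $j=1,\dots,m$ gives
$$\mathbf S(\xi^{\otimes m}\oplus\mathbf z)=\tau^{\otimes m}\oplus\mathbf z,\qquad \mathbf z=\bigoplus_j\tau^{\otimes(j-1)}\otimes z\otimes\xi^{\otimes(m-j)},\qquad\|\mathbf z\|^2=m\theta.\tag{3}$$

The following routine works in $(\mathbb C^n\otimes\mathbf H)\oplus\mathbf L$ and makes $n$ requests. We call $|t\rangle\otimes\mathbf H$ *slot $t$*.

> **Routine Generate**$(\varphi,\gamma,m,\ell,n)$, where $\ell\le n$
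>
> Prepare $\ell^{-1/2}\sum_{t=0}^{\ell-1}|t\rangle\otimes\xi^{\otimes m}$.
>
> For $t=0,\dots,n-1$, apply $\mathbf S$ to the direct sum of slot $t$ and $\mathbf L$.
>
> Measure whether the state lies in $\mathbf L$. If it does, return the empty list. Otherwise measure the $m$ registers and return the points that are not rejected.

The *ideal output* is a list of i.i.d. points of law $P_f$, with an independent $\operatorname{Binomial}(m,p)$ length. Let the *fidelity* $F$ be the squared norm of the projection of the final state on $\mathbb C^n\otimes\tau^{\otimes m}$. Every unit vector of that subspace produces the ideal output. The actual output is therefore within total variation distance $\sqrt{1-F}$ of it.

**Theorem 1** (proved in Appendix A.1).

*(a) For all parameters, $1-F\le4m\theta/\ell$.*

*(b) Let $m\to\infty$, and allow $f,\varphi,\gamma,\ell,n$ to depend on $m$. Suppose that $S$ converges strongly and $z$ converges in norm to the operator and catalyst of a limiting triple $(f_\infty,\varphi_\infty,\gamma_\infty)$, for which $\theta=\theta_\infty$. If $\ell/m\to\eta>0$ and $\liminf n/m>\theta_\infty+\eta$, then $F\to1$.*

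When $Z=1$, $\varphi=b\sqrt g$ and $\gamma=c\sqrt g$, we have
$$\theta=\frac14\Big(c^2+2\|\sqrt w-b\|_2^2+\frac{\|\sqrt w-b\|_4^4}{c^2}\Big).\tag{4}$$
The best choice is $c=\|\sqrt w-b\|_4$. Minimizing over $b$ then gives $\theta=\kappa(\pi)$.

### 3.2 Quantum pliable rejection sampling

Like PRS, our algorithm spends a negligible part of its budget on estimation. It only has to estimate the first four moments of $\sqrt{f/g}$.

> **Algorithm 1: QPRS**
>
> **Parameters:** the proposal $g$, the budget $n$, a slack $\eta>0$.
>
> **Initial sampling.** Evaluate $f$ at $N=\lceil\sqrt n\,\rceil$ draws from $g$. Let $\widehat Z$ be the empirical mean of $f/g$. Stop if $\widehat Z=0$. Otherwise replace $f$ by $f/\widehat Z$.
>
> **Estimation.** For the empirical law of $f/g$, compute the value $\widehat\kappa$ and the minimizer $\widehat b$ in (1). Set $\widehat c^{\,2}=\|\sqrt{f/g}-\widehat b\|_4^2+\eta$, using the empirical norm.
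>
> **Generating the samples.** Set $m=\lfloor(n-N)/(\widehat\kappa+\eta)\rfloor$ and run Generate$(\widehat b\sqrt g,\ \widehat c\sqrt g,\ m,\ \lceil\eta m/2\rceil,\ n-N)$.
>
> **Output:** the $\widehat n$ points returned.

### 3.3 Analysis

**Theorem 2.** *Under Assumption 1, as $n\to\infty$, the output of QPRS is within total variation distance $o(1)$ of a list that is i.i.d. with law $P_f$ given its length. Moreover,*
$$\frac{\widehat n}{n}\to\frac1{\kappa(\pi)+\eta}\quad\text{in probability.}$$

*Proof.* Take the initial draws from one infinite i.i.d. sequence. Almost surely, $\widehat Z\to Z$ and the first four empirical moments of $\sqrt w$ converge. The empirical objective in (1) is strongly convex in $b$ and converges pointwise. So $\widehat b$ converges to the true minimizer $b$, and
$$\widehat\kappa\to\kappa,\qquad \widehat c^{\,2}\to\|\sqrt w-b\|_4^2+\eta.$$

The rotations then converge pointwise and $v$ converges in norm, so $S$ converges strongly. The function $u/\sqrt g$ is a quadratic polynomial in $\sqrt w$ with converging coefficients. By Assumption 1, $z$ converges in norm.

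By (4), $\theta_\infty\le\kappa+\eta/4$. Also $\ell/m\to\eta/2$ and $(n-N)/m\to\kappa+\eta$. Theorem 1(b) gives $F\to1$ almost surely. Since $p\to1$, both claims follow. ∎

We now show that the rate cannot be improved. Let $\mathcal F(g,\pi)$ be the class of all probability densities $f$ whose weights have law $\pi$. A sampler for this class knows how large the errors of the proposal are, but not where they are.

**Theorem 3.** *Let $\pi$ be any law on $[0,\infty)$ with mean one, and let $0<\delta<1$. For the class $\mathcal F(g,\pi)$,*
$$\lim_{T\to\infty}\frac{n_Q(T,\delta)}T=\kappa(\pi),\qquad\lim_{T\to\infty}\frac{n_C(T,\delta)}T=\Delta(\pi),$$
*where infinite values are allowed.*

*Proof.* The lower bounds are proved in Appendix A.2. For the upper bounds, we may assume that the constant in question is finite and that $w$ is not constant.

In the quantum case, run Generate with the optimal $b$ and $c$ in (4), and with
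$$m=T,\qquad\ell=\lceil\eta T\rceil,\qquad n=\lceil(\kappa+2\eta)T\rceil.$$
Then $p=1$, and $F\to1$ by Theorem 1(b). The whole run stays in the subspace built from functions $h(w(x))\sqrt{g(x)}$ with $h\in L_2(\pi)$. In terms of $h$, all operations depend only on $\pi$. Hence $F$ is the same for all members of the class, and the convergence is uniform. Now let $\eta\to0$.

In the classical case, let $w_-$ and $w_+$ be the essential infimum and supremum of $w$. With probability $w_-$, output a draw from $g$. Otherwise draw from $g$ until acceptance, accepting with probability $(w-w_-)/(w_+-w_-)$. This gives an exact sample. Its cost has mean $w_+-w_-$ and a law that depends only on $\pi$. The law of large numbers concludes the proof. ∎

### 3.4 Discussion

**What has to be known.** PRS needs a smoothness exponent and a constant that certifies its envelope. QPRS needs neither, and it is not told $Z$ or $\sigma$. The convergence in Theorem 2 is not uniform in $f$. For a guarantee at a given budget, Theorem 1(a) needs only an upper bound on the integral $\theta$.

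**Quantum states.** When $Z=1$, the routine prepares $m$ copies of the state $\sqrt f$ before measuring them. Our lower bound applies even to the measured points. So $\kappa$ is also the exact amortized cost of preparing this state.

**Uses of the proposal.** As written, Generate applies $nm$ reflections, and each needs circuits that prepare $\varphi$ and $\gamma$. In Theorem 1(a) this count can be made linear.

After every $k$-th factor of $\mathbf S$, insert an exchange of $\mathbf H$ with a fresh copy of $\mathbf H$ added to $\mathbf L$. Identity (3) survives if the catalyst holds the intermediate unit vector in each copy. This adds at most $m/k$ to $\|\mathbf z\|^2$. Once the exchanges are moved to the end of the product, the groups of $k$ factors act on orthogonal subspaces. They can then be run together, with $k$ controlled reflections per request.

Given $\bar\theta\ge\theta$, take $k=\min(m,\lceil1/\bar\theta\rceil)$ and $\ell=n=\lceil8m\bar\theta/\delta^2\rceil$, omitting the exchange after the last factor. The error is at most $\delta$, and only $O(n+m/\delta^2)$ reflections are used.

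### 3.5 Case where only a variance bound is known

Let $\mathcal G(g,\sigma)$ be the class of probability densities whose weights have variance at most $\sigma^2$. This is the usual setting of importance sampling.

**Theorem 4** (proved in Appendix B.1). *For $\mathcal G(g,\sigma)$ and all $T$ and $\delta$, we have $n_Q(T,\delta)\le\lceil4\sigma T/\delta^2\rceil$. If $T\ge8/\sigma^2$, then*
$$\frac{\sigma T}8\le n_Q(T,\tfrac14)\le\lceil64\,\sigma T\rceil,\qquad\frac{\sigma^2T^2}4\le n_C(T,\tfrac14)\le20\,\sigma^2T^2.$$

The classical upper bound is truncated rejection sampling, analyzed for a single sample by Block and Polyanskiy (2023). Repeating quantum rejection sampling with the same truncation would cost order $\sigma T^{3/2}$. We do not claim that the dependence on $\delta$ is optimal.

### 3.6 Extension to learned proposals

We return to the setting of PRS, where $\mathcal X=[0,1]^d$ and the proposal must be learned from requests. For $s>0$, let $\mathcal C_s$ be the class of functions $f\ge1/2$ whose Hölder norm of order $s$ is at most $2$.

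**Theorem 5** (proved in Appendix B.2). *Fix $0<\delta<1$ and $C_0>0$.*

*(a) There is a quantum algorithm with the following property. For every target $f\in L_2([0,1]^d)$ and all $n\ge n_0(f)$, it uses $n$ requests and returns $\lceil C_0n\rceil$ samples with total variation error at most $\delta$.*

*(b) No classical algorithm has this property, even for targets in $\bigcap_{r<\infty}L_r$. No quantum algorithm has it if $L_2$ is replaced by $\bigcap_{r<2}L_r$.*

*(c) For $\mathcal C_s$, we have $n_Q(T,\delta)=\Theta(T^{d/(2s+d)})$. If $s<d/2$, then $n_C(T,\delta)=\Omega(T^{1-s/d})$, which is polynomially larger.*

Part (a) uses the kernel estimator of PRS. Its consistency in $L_2$ requires no smoothness, and nothing more is needed.

## 4 Examples

Suppose that $w$ takes two values $w_0,w_1$ with probabilities $q_0,q_1$. The minimum in (1) is attained at $b=(\sqrt{q_0w_0}+\sqrt{q_1w_1})/(\sqrt{q_0}+\sqrt{q_1})$, and
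$$\kappa=\tfrac12\sqrt{q_0q_1}\,\big(\sqrt{w_1}-\sqrt{w_0}\big)^2.$$
Together with (2), this gives the following optimal costs per sample.

| Law of the weights | Classical | Quantum |
|---|---|---|
| $1/q$ with probability $q$, otherwise $0$ | $1/q$ | $\frac12\sqrt{(1-q)/q}$ |
| $1\pm\varepsilon$ with equal probabilities | $2\varepsilon$ | $\frac12\big(1-\sqrt{1-\varepsilon^2}\big)\approx\varepsilon^2/4$ |
| Log-normal with variance $\sigma^2>0$ | $\infty$ | at most $\sigma$ |

The first line is the familiar square-root gain of quantum search. In the second, the proposal is already good, and the small classical cost is squared. In the third, an infinite rate becomes finite.

## 5 Conclusion

We have found the exact asymptotic cost of turning a proposal into independent samples when the law of its weights is known. The distinction between $L_\infty$ and $L_2$ drawn by Erraqabi et al. holds for all classical algorithms. With quantum requests, independent sampling needs the same moment condition as importance sampling.

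Our samplers have a small total variation error, and our lower bounds count requests only. It remains open whether a zero-error sampler can attain $\kappa$ in expectation. The best dependence on $\delta$ at a finite budget is also open.

## A Proofs of the main results

### A.1 Proof of Theorem 1

**Part (a).** This is the argument of Belovs and Yolcu (2023). Let $\psi_0$ be the initial state, and let $\psi_1$ be the same vector with $\tau$ in place of $\xi$. Put $\zeta=\mathbf z/\sqrt\ell$, and let $\mathbf V$ be the product of the first $\ell$ steps. By (3),
$$\mathbf V(\psi_0+\zeta)=\psi_1+\zeta.$$
Taking the inner product with $\mathbf V\zeta$ gives $\langle\psi_1+\zeta,\mathbf V\zeta\rangle=\|\zeta\|^2$. So $|\langle\psi_1,\mathbf V\zeta\rangle|\le2\|\zeta\|^2$, and
$$|\langle\psi_1,\mathbf V\psi_0\rangle|=|1-\langle\psi_1,\mathbf V\zeta\rangle|\ge1-2m\theta/\ell.$$
Later steps do not touch the first $\ell$ slots. Hence $F\ge1-4m\theta/\ell$.

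**Part (b).** We show that the amplitude placed in the first $\ell$ slots comes out about $m\theta$ slots later. The tool is the Laplace transform in the slot index.

*Step 1: a damped catalyst.* Let $D$ be the block of $S$ from $\mathcal L$ to $\mathcal L$. It is a contraction. By Lemma 1, the $\mathcal L$-component of $S(\xi\oplus0)$ is $(I-D)z$. For $0<r<1$, put
$$z_r=(I-rD)^{-1}(I-D)z=z-(1-r)D(I-rD)^{-1}z.$$
Then $S(\xi\oplus rz_r)=\tau_r\oplus z_r$ for some $\tau_r\in\mathcal H$. Taking the inner product with the identity of Lemma 1 gives
$$\langle\tau,\tau_r\rangle=1-(1-r)\langle z,z_r\rangle.\tag{5}$$
We have $\|(1-r)(I-rD)^{-1}\|\le1$, and hence $\|(I-rD)^{-1}(I-D)\|\le2$. So for every $x\in\mathcal L$,
$$\|z-z_r\|\le\|z-(I-D)x\|+2(1-r)\|x\|.\tag{6}$$

*Step 2: the damping disappears in the limit.* For any triple $(f,\varphi,\gamma)$, the operator $D$ has no nonzero fixed vector. Indeed, $Dx=x$ implies $S(0\oplus x)=0\oplus x$ by unitarity. The reflection adds a multiple of $v$, and the first coordinate shows that this multiple is zero. It follows that the request fixes $x$. Since $\gamma>0$, none of its rotations is the identity, so $x=0$.

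A contraction and its adjoint have the same fixed vectors, so $I-D$ has dense range. Apply this to the limiting triple, and fix $x$ with $\|z_\infty-(I-D_\infty)x\|$ as small as we wish. Then (6) shows that $\|z-z_r\|\to0$ whenever $m\to\infty$ and $r\to1$. For fixed $y>0$ and $r=e^{-y/m}$, equation (5) now gives
$$\langle\tau,\tau_r\rangle^m\to e^{-y\theta_\infty}.\tag{7}$$

*Step 3: the transform of the output.* Continue the loop forever on empty slots. Let $h_t=\ell^{-1/2}\mathbf 1\{t<\ell\}$. Let $x_t$ be the $\mathbf L$-component before step $t$, and let $o_t$ be the content of slot $t$ after it. Then $x_0=0$ and
$$\mathbf S(h_t\xi^{\otimes m}\oplus x_t)=o_t\oplus x_{t+1}.$$
Multiply by $r^t$ and sum. With $h(r)=\sum_th_tr^t$ and $X=\sum_tr^tx_{t+1}$, we get
$$\mathbf S\big(h(r)\xi^{\otimes m}\oplus rX\big)=\Big(\sum_tr^to_t\Big)\oplus X.$$
This equation determines $X$, because $r<1$ and the $\mathbf L$-block of $\mathbf S$ is a contraction. As in (3), it is solved by
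$$X=h(r)\bigoplus_j\tau_r^{\otimes(j-1)}\otimes z_r\otimes\xi^{\otimes(m-j)},\qquad\sum_tr^to_t=h(r)\,\tau_r^{\otimes m}.$$
Thus the numbers $\alpha_t=\langle\tau^{\otimes m},o_t\rangle$ satisfy
$$\sum_t\alpha_tr^t=h(r)\langle\tau,\tau_r\rangle^m,\qquad\sum_t|\alpha_t|^2\le1,\qquad F=\sum_{t<n}|\alpha_t|^2.$$

*Step 4: conclusion.* Let $G_m(x)=\sqrt m\,\alpha_{\lfloor mx\rfloor}$, which has norm at most one in $L_2(0,\infty)$. With $r=e^{-y/m}$, (7) gives
$$\int_0^\infty G_m(x)e^{-yx}dx=\sqrt{\frac m\ell}\,\frac{1-r^\ell}{y}\,\langle\tau,\tau_r\rangle^m\longrightarrow\frac{1-e^{-y\eta}}{y\sqrt\eta}\,e^{-y\theta_\infty}.$$
The limit is the Laplace transform of the unit vector $G=\eta^{-1/2}\mathbf 1_{[\theta_\infty,\theta_\infty+\eta]}$. Exponentials span a dense subspace of $L_2(0,\infty)$, so $G_m\to G$ weakly. For large $m$, the support of $G$ lies in $[0,n/m]$. Therefore $F\ge|\langle G,G_m\rangle|^2\to1$. ∎

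### A.2 Proof of the lower bounds in Theorem 3

A sampler can be run on any nonnegative function, whether or not it belongs to the class. We use the hybrid argument of Bennett et al. (1997) in the following form.

**Lemma 2.** *Let $f$ be fixed and $f'$ random, with $\mathbb P(f'(x)\ne f(x))\le q$ for every $x$. For an algorithm with $n$ requests, the expected total variation distance between its output laws on $f$ and $f'$ is at most $nq$ in the classical case and $2n\sqrt q$ in the quantum case.*

*Proof.* The classical bound is a union bound over the requests made on $f$. In the quantum case, let $\psi_t$ be the state before request $t$ in the run on $f$. By telescoping, the final states differ in norm by at most $2\sum_t\|\mathbf 1_{f\ne f'}\psi_t\|$. Each of these norms has second moment at most $q$. ∎

**The hard targets.** Let $Q$ be the quantile function of $\pi$ on $[0,1)$. Fix $k\ge2$, and for $j\in[k]$ put
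$$w_j=k\int_{(j-1)/k}^{j/k}Q.$$
From now on $w$ denotes this function on $[k]$, and $\mathsf E$ denotes the uniform average over $[k]$.

Choose a measurable $V:\mathcal X\to[0,1)$ such that $V(X)$ is uniform for $X\sim g$. Let $M$ be a multiple of $k$. For $i\in[M]$, *cell $i$* is the set where $\lfloor MV\rfloor=i-1$. Given labels $J\in[k]^M$, define on cell $i$
$$f_J(x)=g(x)\,Q\Big(\frac{J_i-1+\{MV(x)\}}k\Big),$$
where braces denote the fractional part. Cell $i$ has mass $w_{J_i}/M$. If $J$ is *balanced*, meaning that each label occurs $M/k$ times, then $f_J\in\mathcal F(g,\pi)$.

Let $\mathcal I$ be the set of cells that contain an output point, so $|\mathcal I|\le T$. For $\beta:[k]\to\mathbb R$, define the *score*
$$B=\sum_{i\in\mathcal I}\beta(J_i).$$

**A correct sampler has a high score.** Let $J$ be balanced. A true sample point has label $j$ with probability $w_j/k$. Moreover, $T$ such points lie in distinct cells except with probability at most $T^2w_k/M$. By Chebyshev's inequality, a $(T,\delta)$-sampler satisfies, for every $\varepsilon>0$,
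$$\mathbb P\big(B\ge T(\mathsf E[w\beta]-\varepsilon)\big)\ge1-\delta-\frac{\|\beta\|_\infty^2}{T\varepsilon^2}-o(1)\qquad(M\to\infty).\tag{8}$$

The same bound holds when the labels are i.i.d. and uniform. Indeed, let $M_j$ be the number of cells with label $j$. Balance $J$ by relabelling a uniformly chosen set of $(M_j-M/k)_+$ of these cells, for each $j$. Given $J$, each cell changes with probability at most $\max_j(1-M/(kM_j))_+$, which tends to zero in probability. The budget $n$ does not depend on $M$, so by Lemma 2 the output law changes by $o(1)$. The run on $f_J$ outputs a point in a relabelled cell with probability $o(1)$. Hence the law of the score also changes by $o(1)$.

**Each request adds at most one unit of score.** Let $\kappa_k$ be the constant (1) for the weights $w_1,\dots,w_k$.

**Lemma 3.** *Let the labels be i.i.d. and uniform, and let $\varepsilon>0$. There is a function $\beta$, with $\mathsf E[w\beta]=w_k-w_1$ in the classical case and $\mathsf E[w\beta]\ge\kappa_k-\varepsilon$ in the quantum case, such that every algorithm with $n$ requests and $T$ outputs satisfies*
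$$\mathbb E\exp(tB)\le\exp\big(tn+Ct^2(n+T)\big),\qquad0<t\le1.\tag{9}$$
*The function $\beta$ and the constant $C$ do not depend on $M$, $n$ or $T$.*

*Proof in the classical case.* Take $\beta(j)=k(\mathbf 1\{j=k\}-\mathbf 1\{j=1\})$. Then $\mathsf E\beta=0$ and $\mathsf E\beta_+=1$. Reveal the label of every cell in which a request is made. The score is at most the sum of $\beta_+$ over the revealed cells plus the sum of $\beta$ over the unrevealed cells of $\mathcal I$.

Each newly revealed label is uniform given the past, and contributes a factor of at most $1+t+Ct^2$. Given the whole run, the other labels are independent and uniform. Each of those in $\mathcal I$ contributes a factor of at most $1+Ct^2$.

*Proof in the quantum case.* If $\kappa_k=0$, take $\beta=0$. Otherwise let $a=\sqrt w$, and let $(b,c)$ with $c>0$ minimize (4). On $[k]$, put $\rho=a-b$ and $u=(c+\rho^2/c)/2$, so that $\kappa_k=\mathsf Eu^2$. The first-order conditions in $b$ and $c$ are
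$$\mathsf E[u\rho]=0,\qquad\mathsf E[u\rho^2]=c^2\,\mathsf Eu.$$
They give $\kappa_k=c\,\mathsf Eu$. Let $e=u/\sqrt{\kappa_k}$, a positive function with $\mathsf Ee^2=1$. The left side below is unchanged when $a$ is shifted by a constant, so
$$\mathsf E[e]\,\mathsf E[ea^2]-\mathsf E[ea]^2=\frac{c^2(\mathsf Eu)^2}{\kappa_k}=\kappa_k.\tag{10}$$

On $L_2([k])$, define
$$\Psi=\mathsf E[e]\operatorname{diag}(e)-\Pi,\qquad\beta=e\Big(\mathsf E[e]-\frac{\mathsf E[e(a+\varepsilon)]}{a+\varepsilon}\Big),$$
where $\Pi$ is the orthogonal projection on $e$. Then $\Psi\mathbf 1=0$. By Cauchy–Schwarz, $|\mathsf E[eh]|^2$ is bounded by both
$$\mathsf E[e]\,\mathsf E[e|h|^2]\qquad\text{and}\qquad\mathsf E[e(a+\varepsilon)]\;\mathsf E\Big[\frac{e|h|^2}{a+\varepsilon}\Big].$$
Hence $\Psi\succeq0$ and $\Psi\succeq\operatorname{diag}(\beta)$. Since $a^2/(a+\varepsilon)\le a$, equation (10) gives
$$\mathsf E[w\beta]\ge\kappa_k-\varepsilon\,\mathsf E[e]\,\mathsf E[ea]\ge\kappa_k-\varepsilon.$$

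View the state of the algorithm as a unit vector $\psi=(\psi_J)_J$ in $L_2([k]^M)$ tensored with its state space. Let $\Psi_i$ act on label $i$, and put $\Phi=\sum_i\Psi_i$. We follow the quantity $\|\exp(t\Phi/2)\psi\|^2$. It starts at $1$, because the initial state does not depend on $J$. Unitaries that do not depend on $f$ leave it unchanged.

A request is block diagonal with respect to the cell containing the requested point, and $\Phi$ preserves these blocks. On block $i$ the request is a unitary $U$ that depends only on $J_i$. It commutes with $\Psi_{i'}$ for $i'\ne i$, and with the diagonal term of $\Psi_i$. Therefore
$$U^*\Psi_iU-\Psi_i=\Pi_i-U^*\Pi_iU\preceq I.$$
Expanding the exponentials, with a remainder bounded in terms of $\|\Psi\|$, gives
$$\exp(-t\Psi_i/2)\,U^*\exp(t\Psi_i)\,U\exp(-t\Psi_i/2)\preceq(1+t+Ct^2)I.$$
So the final state satisfies $\|\exp(t\Phi/2)\psi\|^2\le(1+t+Ct^2)^n$.

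In the same way, $\Psi\succeq\operatorname{diag}(\beta)$ gives $\|\exp(t\beta/2)\exp(-t\Psi/2)\|^2\le1+Ct^2$. Also $\|\exp(-t\Psi/2)\|\le1$. Let $P_{\mathcal I}$ be the projector of the final measurement for the outcome $\mathcal I$; it commutes with $\Phi$. Use the first bound for the cells in $\mathcal I$ and the second for the others:
$$\begin{aligned}\mathbb E\exp(tB)&=\sum_{\mathcal I}\Big\|\exp\Big(\frac t2\sum_{i\in\mathcal I}\beta(J_i)\Big)P_{\mathcal I}\psi\Big\|^2\\&\le(1+Ct^2)^T\sum_{\mathcal I}\|P_{\mathcal I}\exp(t\Phi/2)\psi\|^2\\&\le(1+Ct^2)^T(1+t+Ct^2)^n.\end{aligned}$$
This proves (9). ∎

**Conclusion.** Combine (8) and (9) by Markov's inequality with $t=T^{-1/2}$, and let $M\to\infty$. Since $\delta<1$, we obtain for large $T$
$$n\,(1+CT^{-1/2})\ge T(\mathsf E[w\beta]-\varepsilon)-O(\sqrt T).$$
Letting $\varepsilon\to0$ gives $\liminf n_C/T\ge w_k-w_1$ and $\liminf n_Q/T\ge\kappa_k$.

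Finally let $k\to\infty$. Then $w_k-w_1\to\Delta(\pi)$. Let $Q_k$ be the step function with values $w_j$.

Suppose that $Q\in L_2$. Then $\|\sqrt{Q_k}-\sqrt Q\|_4^2\le\|Q_k-Q\|_2\to0$. By (1), $\sqrt\kappa$ is the distance from $\sqrt Q$ to the constants in a norm dominated by $\|\cdot\|_4$. Hence $\kappa_k\to\kappa(\pi)$.

If $Q\notin L_2$, Fatou's lemma gives $\|Q_k\|_2\to\infty$, and $\kappa_k\to\infty$ by (2). ∎

## B Proofs of the extensions

### B.1 Proof of Theorem 4

**Quantum upper bound.** Take $b=1$ and $c^2=\sigma$ in (4). Since $\|\sqrt w-1\|_2^2\le\|\sqrt w-1\|_4^2\le\sigma$, we get $\theta\le\sigma$. Apply Theorem 1(a) with $m=T$ and $\ell=n$.

**Classical upper bound.** Let $\Lambda=1+2\sigma^2T$. Then
$$\mathbb E(w-\Lambda)_+\le\frac{\sigma^2}{4(\Lambda-1)}=\frac1{8T}.$$
Rejection sampling with acceptance probability $\min(w/\Lambda,1)$ thus gives $T$ samples with total error at most $1/8$. Its expected cost is at most $8T\Lambda/7$. Since $\Lambda\le17\sigma^2T/8$, Markov's inequality shows that the cost exceeds $20\sigma^2T^2$ with probability at most $1/8$.

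**Lower bounds.** Let $q=(\sigma T)^{-2}\le1/(8T)$. With $V$ as in Appendix A.2, let $A$ be the preimage under $V$ of a uniformly random arc of length $q$ in $\mathbb R/\mathbb Z$. Put
$$f_0=\Big(1-\frac1T\Big)g,\qquad f=f_0+\frac{g\,\mathbf 1_A}{Tq}.$$
Then $f\in\mathcal G(g,\sigma)$. A true sample of size $T$ meets $A$ with probability at least $1-\exp(-1)>5/8$. So the output on $f$ meets $A$ with probability at least $3/8$.

The output on $f_0$ is independent of $A$ and meets it with probability at most $Tq\le1/8$. Lemma 2 gives $nq\ge1/4$ in the classical case and $2n\sqrt q\ge1/4$ in the quantum case. ∎

### B.2 Proof of Theorem 5

Suppose that a probability density $\widehat f$ on the cube satisfies $\|\sqrt f-\widehat f^{1/2}\|_4^2\le\varepsilon$, and that $|Z-1|\le1/2$. Take $\varphi=\widehat f^{1/2}$, $\gamma\equiv\sqrt\varepsilon$, $m=2T$ and $\ell=n$. Then $\|u\|_2^2\le\varepsilon$, $\theta\le2\varepsilon$ and $p\ge8/9$. By Theorem 1(a) and Hoeffding's inequality, $n$ requests give $T$ samples with error at most
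$$4\sqrt{\varepsilon T/n}+\exp(-T/2).\tag{11}$$

**Part (a).** Evaluate $f$ at $N=\lfloor n/2\rfloor$ uniform points, and form the estimate of PRS,
$$\widehat f(x)=\frac1{Nh^d}\sum_{i=1}^Nf(X_i)K\Big(\frac{X_i-x}h\Big),\qquad x\in[0,1]^d.$$
Here $K$ is the Gaussian kernel, $h\to0$ and $Nh^d\to\infty$. The mean of $\widehat f$ is a mollification of $f$, so it converges to $f$ in $L_2$. Its integrated variance is at most $\|f\|_2^2\|K\|_2^2/(Nh^d)$.

Divide both $f$ and $\widehat f$ by $\int\widehat f$. We still have $\|f-\widehat f\|_2\to0$ in probability. This norm bounds both $|Z-1|$ and $\|\sqrt f-\widehat f^{1/2}\|_4^2$. Fix $\varepsilon\le1/2$ with $4\sqrt{2\varepsilon C_0}<\delta$, and apply (11) to the remaining requests.

**Part (b).** For $j\ge1$, let $n_j=2^{j^2}$. Put $q_j=2^{-j}/n_j$ in the classical case and $q_j=(2^{-j}/n_j)^2$ in the quantum case. Let $A_j$ be the set of points whose first coordinate lies in a uniformly random arc of length $q_j$, independently over $j$. Define
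$$f=1+\sum_j\frac{2^j}{n_jq_j}\mathbf 1_{A_j},$$
with $f=1$ on the null set where the series diverges. Then $Z<3$. The $L_r$ norms of the terms are summable for every $r<\infty$ in the classical case, and for every $r<2$ in the quantum case.

Run the algorithm with budget $n_j$. If the $j$-th term is deleted from $f$, the output is independent of $A_j$ and meets it with probability at most $(C_0+1)2^{-j}$. By Lemma 2, the output on $f$ meets $A_j$ with probability at most $(C_0+3)2^{-j}$, averaged over the arcs. These bounds are summable. So for almost every $f$, the probability that the output meets $A_j$ tends to zero.

A true sample of size $\lceil C_0n_j\rceil$ misses $A_j$ with probability at most $\exp(-C_02^j/3)$. The total variation error therefore tends to one along the budgets $n_j$.

**Part (c), upper bound.** Piecewise polynomial interpolation on a grid of at most $n/2$ points approximates $f$ uniformly to within $O(n^{-s/d})$. Since $f\ge1/2$, the square roots differ by $O(n^{-s/d})$ as well. Normalize as in part (a) and apply (11) with $\varepsilon=O(n^{-2s/d})$. A budget $n=O(T^{d/(2s+d)})$ suffices.

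**Part (c), lower bounds.** Split the cube into $k$ congruent subcubes. Fix a nonzero smooth function $\chi$, compactly supported inside the unit cube, with $\int\chi=0$ and $|\chi|\le1$. Let $\chi_i$ be its rescaled copy on subcube $i$. For $\omega\in\{\pm1\}^k$, put
$$f_\omega=1+\varepsilon\sum_i\omega_i\chi_i,\qquad\varepsilon=c_1k^{-s/d}.$$
For a small constant $c_1$, these are probability densities in $\mathcal C_s$.

*Quantum case.* Under a true sample, $\sum_t\chi_i(Y_t)$ has mean $\omega_iT\varepsilon\|\chi\|_2^2/k$ and variance at most $2T/k$. Its sign differs from $\omega_i$ with probability $O(k^{1+2s/d}/T)$. Take $k$ of order $T^{d/(2s+d)}$, with a small enough constant depending on $\delta$. By Markov's inequality, a $(T,\delta)$-sampler then recovers all but $k/20$ of the signs with probability at least $(1-\delta)/2$.

We now count dimensions, as in Farhi et al. (1999). A request is affine in $\omega$, so the final state is a polynomial of degree at most $n$ in $\omega$. If $n\le k/20$, these states span a space of dimension at most
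$$\sum_{j\le k/20}\binom kj\le2^{0.3k}.$$
Let $P$ be the projector on this space, and let $E_{\widehat\omega}$ be the measurement operator of the guess $\widehat\omega$. On any input, this guess has probability at most $\operatorname{tr}(PE_{\widehat\omega})$. It is close enough to at most $2^{0.3k}$ inputs. The average success probability is thus at most
$$2^{-k}\,2^{0.3k}\operatorname{tr}P\le2^{-0.4k}.$$
For large $T$ this is a contradiction, so $n>k/20$.

*Classical case.* Take $k\ge2T$ of order $T$. Let $\zeta_i=\chi_i(Y_t)$ if $Y_t$ is the only output point in subcube $i$, and let $\zeta_i=0$ if that subcube does not contain exactly one point. Put $B=\sum_i\omega_i\zeta_i$.

Under a true sample, $B$ has mean
$$T(1-1/k)^{T-1}\varepsilon\|\chi\|_2^2\ge T\varepsilon\|\chi\|_2^2/2.$$
Moving one point changes $B$ by at most $2$, so its variance is $O(T)$ by the Efron–Stein inequality.

Now run a classical algorithm on a uniformly random $\omega$. The subcubes in which it makes a request contribute at most $n$ to $B$. Given the run, the others contribute a centered sum of variance at most $T$. Chebyshev's inequality gives $n\ge T\varepsilon\|\chi\|_2^2/2-O(\sqrt T)$, with a constant depending on $\delta$. For $s<d/2$, this is $\Omega(T^{1-s/d})$. ∎
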